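# An Efficient Approximation Scheme for Infeasible Planar 2VPI-Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unsolvable system of weighted equations $x_i-x_j=c_{ij}$ can be repaired by deleting some of its equations. Finding a cheapest repair (MinFs2$^=$) is strongly NP-hard even if the constraint graph is planar. For this case, Leithäuser, Krumke and Merkert gave a 2-approximation.

Our main result is a deterministic $(1+\varepsilon)$-approximation for MinFs2$^=$ on planar constraint graphs with running time $2^{2^{\mathrm{poly}(1/\varepsilon)}}n^{O(1)}$. The constants $c_{ij}$ may be given in binary. The result also holds over every group, abelian or not, if group operations and equality tests are counted as single steps. For the maximization problem MaxFs2$^=$ on planar graphs we give a polynomial time approximation scheme, which is efficient if there are no parallel edges. We also obtain an efficient scheme for point-to-point connection in planar graphs with total charge zero.

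## 1 Introduction

When a linear system has no solution, it is natural to ask how many of its constraints have to be given up. We study this question for systems with two variables per constraint (2VPI-systems) in which all constraints are equations $x_i-x_j=c_{ij}$, each with a nonnegative weight. The problem MinFs2$^=$ asks for a set of equations of minimum weight whose deletion makes the system solvable. The problem MaxFs2$^=$ asks for a solvable subsystem of maximum weight.

The *constraint graph* has a vertex for every variable and an arc of length $c_{ij}$ for every equation. Traversing an arc backwards changes the sign of its length. A subsystem is solvable exactly if all its cycles have length zero. Hence MinFs2$^=$ is the problem of hitting all cycles of nonzero length by a cheapest set of edges.

Leithäuser, Krumke and Merkert [18] showed that both problems are NP-hard on series-parallel graphs, and strongly NP-hard on planar graphs with unit weights. On planar graphs they gave a primal-dual 2-approximation for MinFs2$^=$, and their arboricity bound gives a factor of 3 for MaxFs2$^=$. We know of no better published factor for planar MinFs2$^=$ with arbitrary constants. Parameterized algorithms can be found in [6], and over the group $\mathbb Z_2$ the planar problem is polynomially solvable by matching [15].

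In the dual graph, planar MinFs2$^=$ asks for a cheapest forest in which the vertex charges of every component sum to zero. This is the balanced point-to-point connection problem, which also has a 2-approximation [13,16]; see [12] for recent work on the unbalanced version. It contains Steiner Forest as a special case. For planar Steiner Forest, Bateni, Hajiaghayi and Marx [4] found an approximation scheme, and Eisenstat, Klein and Mathieu [10] an efficient one; see also [11]. In general graphs, factors below 2 are now known for Steiner Forest [2,14]. These results concern prescribed pairs of terminals. In our problem it is not prescribed which charges cancel each other, and exponentially many partial sums may be possible at a separator of constant size.

We show that planar MinFs2$^=$ can be approximated within $1+\varepsilon$ in time $2^{2^{\mathrm{poly}(1/\varepsilon)}}n^{O(1)}$, over every group (Theorem 2). The exponent of $n$ does not depend on $\varepsilon$, so the scheme is *efficient*. By the hardness result for unit weights in [18], a fully polynomial scheme would imply P = NP.

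We follow Klein's spanner framework [17], but use bounded treedepth of the constraint graph in place of bounded treewidth of its dual. Dvořák and Sereni [9] showed that a planar graph has bounded treedepth after a small fraction of its weight has been removed. On such graphs, we let the equations vote on the values that a variable may take relative to its ancestors. This leaves a bounded number of candidates for each variable, however large the group is, at the price of a small additive error. For fixed finite groups, such an additive guarantee follows from Baker's technique [3]. For explicitly listed domains, see also the maximization schemes in [20], and for Steiner Forest see [10, Theorem 2.3].

To make the error relative, we confine the deletions to an edge set of weight $\mathrm{poly}(1/\varepsilon)\cdot\mathrm{OPT}$. Here we use the prize-collecting clustering of [4] and a sparsification theorem of Pilipczuk, Pilipczuk, Sankowski and van Leeuwen [19], which builds on [5]. Both tools are about connectivity, and we prove that they also preserve the solvability of equations. For nonabelian groups, the union of solutions for the individual clusters need not be a solution, and an additional repair step is required.

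Section 2 fixes the notation. Section 3 contains the algorithm with additive error, and Section 4 the scheme for MinFs2$^=$. Section 5 treats MaxFs2$^=$, and Section 6 point-to-point connection.

## 2 Preliminaries and Problem Definition

Let $\Gamma$ be a group, written multiplicatively. An instance $I$ is a directed multigraph $G=(V,E)$ with weights $w_e\ge0$ and *labels* $c_e\in\Gamma$. An arc $e$ from $u$ to $v$ stands for the equation
$$x_u=c_e\,x_v .$$
For the additive group of the reals, this is the problem from the introduction. Paths, cycles and cuts are undirected. The label of a walk is the product of the labels along it, where arcs traversed backwards contribute their inverses.

An edge set is *consistent* if some assignment $x\colon V\to\Gamma$ satisfies all its equations. Equivalently, all its cycles, and then all its closed walks, have label 1. A set $F\subseteq E$ is a *solution* of $I$ if $E\setminus F$ is consistent, and OPT is the minimum weight of a solution.

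Equations of weight zero can be deleted for free, and a loop is either always satisfied or always violated. Connected components are independent of each other. So we may assume that the input is connected and loopless and has positive weights.

We put $n=|V|+|E|$. Products, inverses and equality tests in $\Gamma$ count as single steps. Every group element that we compute is a product of at most $2^{\mathrm{poly}(1/\varepsilon)}n$ input labels and their inverses. For rational constants and weights given in binary, our time bounds therefore also hold for bit operations, with $n$ replaced by the input length.

If $G$ is embedded in the plane, we identify its edges with those of its dual $G^*=(V^*,E)$. For $S\subseteq V^*$, let $\delta(S)$ be the set of edges of $G^*$ with exactly one end in $S$. A *bond* is a minimal nonempty cut, and every cut is a disjoint union of bonds. The cycles of $G$ are the bonds of $G^*$, and vice versa. More generally, for $L\subseteq E$ the cycles of the contracted graph $G/(E\setminus L)$ are the bonds of $(V^*,L)$. By the *components of $L$* we always mean the edge sets of the connected components of $(V^*,L)$.

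**Lemma 1.** *Let $Y$ be a forest in $G^*$. If $\delta(S)$ is consistent for the vertex set $S$ of every connected component of $(V^*,Y)$, then $Y$ is a solution.*

*Proof.* Since $Y$ contains no cycle of $G^*$, the plane graph $G-Y$ is connected. Its faces correspond to the sets $S$. The boundary of such a face consists of $\delta(S)$ and of edges that have this face on both sides. The latter are bridges of $G-Y$, so the boundary is consistent. Thus every facial walk has label 1. The label of any cycle of $G-Y$ is a product of conjugates of the labels of the facial walks inside it, and hence also equals 1. □

Suppose that we know a solution $F_0$, and let $p$ be an assignment that satisfies all equations outside $F_0$. The substitution $x_v=p_vx'_v$ replaces the label of an arc $e$ from $u$ to $v$ by $p_u^{-1}c_ep_v$. This does not change the set of solutions, and afterwards all labels outside $F_0$ equal 1. We then call $I$ *normalized* with respect to $F_0$.

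For a normalized instance and $A\subseteq F_0$, let $I[A]$ be the instance on $G$ that keeps the labels on $A$ and has label 1 on all other edges. Thus $I=I[F_0]$, and $A$ is a solution of $I[A]$.

**Lemma 2.** *Let $I$ be a plane instance, normalized with respect to $F_0$, and let $A,A'\subseteq F_0$ and $F\subseteq E$.*

*(a) If $F$ is a solution of $I[A]$, then $F\cup(A\mathbin{\triangle}A')$ is a solution of $I[A']$.*

*(b) Let $L\supseteq A\cup F$. Then $F$ is a solution of $I[A]$ if and only if $F\cap K$ is a solution of $I[A\cap K]$ for every component $K$ of $L$.*

*Proof.* Part (a) holds because the two instances agree outside $A\mathbin{\triangle}A'$.

In all instances in (b), the equations outside $L$ have the form $x_u=x_v$ and are not deleted. We may therefore contract them and check only the cycles of $G/(E\setminus L)$. Each such cycle is a bond of $(V^*,L)$ and so lies in a single component. The cycles in $K$ impose the same conditions on $F$ in $I[A]$ as on $F\cap K$ in $I[A\cap K]$. All other cycles have label 1 in $I[A\cap K]$. □

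## 3 Approximation with Additive Error

In this section the error is measured against the total weight of the system.

**Theorem 1.** *Given a planar instance and $\gamma\in(0,1)$, one can compute in time $2^{2^{O(\gamma^{-9})}}n^{O(1)}$ an assignment that violates equations of total weight at most $\mathrm{OPT}+\gamma\,w(E)$.*

An *elimination forest* of a graph is a rooted forest on its vertices such that every edge joins a vertex to one of its ancestors. Its *depth* is the maximum number of vertices on a path from a root to a leaf. The existence statement in the next lemma is due to Dvořák and Sereni [9], who obtain a better exponent. We include a version of the layering argument because we need a deterministic algorithm.

**Lemma 3.** *Given an edge-weighted planar graph $G$ and an integer $a\ge2$, one can compute in polynomial time a set $R\subseteq E$ with $w(R)\le18\,w(E)/a$ and an elimination forest of $G-R$ of depth at most $a^9$.*

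*Proof.* First let $J$ be a chordal graph of treewidth at most $k$ with vertex weights $\omega$. We show by induction on $k$ how to find a vertex set $X$ with $\omega(X)\le(k/a)\,\omega(V(J))$ and an elimination forest of $J-X$ of depth at most $a^k$.

For $k=0$ there are no edges. For $k\ge1$, assume that $J$ is connected, and let $V_0,V_1,\dots$ be the layers of a breadth-first search. They have two properties.

- Each $J[V_j]$ has treewidth at most $k-1$. For $j\ge1$, a clique on $k+1$ vertices of $V_j$ would form a $K_{k+2}$-minor together with the earlier layers.
- For each connected component $C$ of $J[V_j]$, the neighbors of $C$ in $V_{j-1}$ form a clique. Two nonadjacent neighbors would be joined by an induced path through $C$ and by one through $V_0\cup\dots\cup V_{j-2}$. These paths would form an induced cycle of length at least four.

Remove the layers in the lightest residue class modulo $a$, and apply the induction hypothesis to every connected component $C$ of every remaining layer. The surviving neighbors of $C$ in the preceding layer form a clique, so they lie on one root-to-leaf path. Attach the trees for $C$ below the deepest of these neighbors, if there is one. The resulting depth is at most $(a-1)a^{k-1}$. The removed fraction of the weight is at most $1/a+(k-1)/a$. This completes the induction.

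We now use the product structure theorem [8]. In polynomial time, it provides a graph $J$ of treewidth at most 8 and an injective map $v\mapsto(\pi(v),\lambda(v))$ from $V$ to $V(J)\times\mathbb Z$ with the following property. For every edge $uv$, the nodes $\pi(u)$ and $\pi(v)$ are equal or adjacent, and $|\lambda(u)-\lambda(v)|\le1$. By filling the bags of a tree decomposition, we may assume that $J$ is chordal.

Give each vertex of $G$ its weighted degree as its weight, so that the total is $2w(E)$. Let $\omega(t)$ be the weight of $\pi^{-1}(t)$, and compute $X$ as above. Mark all vertices $v$ with $\pi(v)\in X$, and all vertices with $\lambda(v)$ in the lightest residue class modulo $a$. The set $R$ of edges with a marked end has weight at most $(8/a+1/a)\cdot2w(E)$.

The unmarked vertices fall into bands of $a-1$ consecutive values of $\lambda$, with no edges between different bands. For each band, take a copy of the elimination forest of $J-X$. Replace each node $t$ by a path on the at most $a-1$ vertices of the band in $\pi^{-1}(t)$, and suppress $t$ if there are none. The marked vertices become isolated roots. □

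The next lemma contains the voting argument. It does not need planarity.

**Lemma 4.** *Given an instance with an elimination forest of depth $d$ and $\gamma\in(0,1)$, one can compute in time $(2d/\gamma)^{O(d2^d)}n^{O(1)}$ an assignment that violates equations of total weight at most $\mathrm{OPT}+\gamma\,w(E)$.*

*Proof.* Put $\beta=\gamma/d^2$. Let $E_u$ be the set of edges whose deeper end lies in the subtree of $u$, including $u$ itself. Then
$$\sum_{u\in V}w(E_u)\le d\,w(E).\tag{1}$$

A *relation at $u$* is an equation $x_u=g\,x_a$, where $g\in\Gamma$ and $a$ is a proper ancestor of $u$. We call $a$ its *target*. Every input equation is a relation once it is solved for its deeper end.

Let $\rho\colon x_u=g\,x_a$ and $\sigma\colon x_u=h\,x_b$ be relations at $u$ with $a\ne b$. Eliminating $x_u$ gives $g\,x_a=h\,x_b$. One of $a,b$ is an ancestor of the other, so this is a relation at the deeper of the two. We denote it by $\sigma/\rho$. An assignment that satisfies $\rho$ satisfies $\sigma$ if and only if it satisfies $\sigma/\rho$.

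*Candidate lists.* Every edge $e$ keeps a set $\Phi_e$ of relations, which initially contains only its own equation. We process the vertices in order of decreasing depth. At a vertex $u$ we perform two steps.

1. Let $\Lambda_u$ be the set of relations $\rho$ at $u$ with $w(\{e:\rho\in\Phi_e\})>\beta\,w(E_u)$.
2. For every edge $e$, every relation $\sigma\in\Phi_e$ at $u$, and every $\rho\in\Lambda_u$ whose target differs from that of $\sigma$, add $\sigma/\rho$ to $\Phi_e$.

The set $\Phi_e$ can contain a relation at $u$ only if $e\in E_u$. In particular, at most one vertex of each depth affects $\Phi_e$.

Suppose that $|\Phi_e|\le M$ for all $e$ before the vertices of some depth are processed, where $M\ge1$. The votes cast at such a vertex $u$ have total weight at most $M\,w(E_u)$, so $|\Lambda_u|\le M/\beta$. Afterwards we have $|\Phi_e|\le M+M^2/\beta\le2M^2/\beta$. The quantity $2M/\beta$ therefore starts at $2/\beta$ and is at most squared at each depth. It follows that all numbers $|\Phi_e|$ and $|\Lambda_u|+1$ are bounded by
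$$\mu=(2/\beta)^{2^d}.$$

*Optimization.* Call an assignment $x$ *admissible* if for every vertex $u$, either $x_u=1$ or $x$ satisfies a relation in $\Lambda_u$. A best admissible assignment can be found by recursion from the roots. Given the values at the proper ancestors of $u$, we try each of the at most $\mu$ possible values of $x_u$. We pay for the violated edges whose deeper end is $u$, and treat the subtrees of the children independently. Each vertex is visited at most $\mu^d$ times, which gives the stated running time.

*Error.* Fix an optimal assignment $x^*$. We run through the vertices in the same order as before and choose a *rule* for each of them. Every edge $e$ satisfied by $x^*$ carries a current relation $\sigma_e$ until it is either *secured* or *abandoned*. Initially $\sigma_e$ is the equation of $e$. We maintain that $\sigma_e\in\Phi_e$ and that $x^*$ satisfies $\sigma_e$.

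At a vertex $u$, group the edges whose current relation is at $u$ according to its target. There are fewer than $d$ groups. All edges in the group with target $a$ carry the same relation, because its coefficient must equal $x^*_u(x^*_a)^{-1}$.

- Suppose that some group has weight greater than $\beta\,w(E_u)$. Then its relation $\rho$ belongs to $\Lambda_u$. We choose $\rho$ as the rule for $u$ and secure the edges of this group. For the edges of all other groups we replace $\sigma_e$ by $\sigma_e/\rho$. This preserves the invariant.
- Otherwise we choose the rule $x_u=1$ and abandon the edges of all groups. Their weight is at most $d\beta\,w(E_u)$.

Current relations only move towards the roots, and there are no relations at a root. So in the end every edge satisfied by $x^*$ is secured or abandoned.

Read from the roots downwards, the rules define an admissible assignment $x$. It satisfies the last relation of every secured edge, since this relation is a rule. Going backwards through the replacements, each of which used a rule, we see that $x$ satisfies the original equation as well. By (1), the abandoned edges have weight at most $d^2\beta\,w(E)=\gamma\,w(E)$. □

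*Proof of Theorem 1.* Apply Lemma 3 with $a=\lceil36/\gamma\rceil$, so that $w(R)\le\gamma\,w(E)/2$. The optimum of the subsystem $G-R$ is at most OPT. Apply Lemma 4 to this subsystem with $d\le a^9$ and error parameter $\gamma/2$. Even if all equations in $R$ are violated, the total is at most $\mathrm{OPT}+\gamma\,w(E)$. □

## 4 Approximation Scheme for MinFs2$^=$ on Planar Graphs

We now turn to our main result.

**Theorem 2.** *For every group $\Gamma$ and every $\varepsilon\in(0,1)$, MinFs2$^=$ on planar constraint graphs can be approximated within a factor of $1+\varepsilon$ by a deterministic algorithm with running time $2^{2^{\mathrm{poly}(1/\varepsilon)}}n^{O(1)}$.*

The weight $w(E)$ may be much larger than OPT, so Theorem 1 cannot be used directly. The following statement closes this gap.

**Theorem 3.** *Given a planar instance and $\varepsilon\in(0,1)$, one can compute in time $\mathrm{poly}(n,1/\varepsilon)$ a solution $F_0$ and an edge set $H\supseteq F_0$ such that*

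*(i) $w(H)\le\kappa(\varepsilon)\,\mathrm{OPT}$, where $\kappa(\varepsilon)\ge1$ is a fixed polynomial in $1/\varepsilon$, and*

*(ii) $H$ contains a solution of weight at most $(1+\varepsilon)\,\mathrm{OPT}$.*

> **Algorithm 1.** Approximation Scheme for MinFs2$^=$
>
> **Input:** A planar instance and $\varepsilon\in(0,1)$.
> **Output:** A solution of weight at most $(1+\varepsilon)\,\mathrm{OPT}$.
>
> 1. Compute $F_0$ and $H$ by Theorem 3 with accuracy $\varepsilon/2$.
> 2. Normalize the instance with respect to $F_0$, and contract all edges outside $H$.
> 3. Apply Theorem 1 to the contracted instance with $\gamma=\varepsilon/(2\kappa(\varepsilon/2))$.
> 4. Return the set of violated equations.

The proof of Theorem 3 takes three auxiliary results. The first two use the primal-dual method of Goemans and Williamson [13], which we recall in the form we need.

Consider a connected graph with positive edge weights. The method grows a forest $Y$, which is initially empty. The vertex sets of its trees, including single vertices, are the *clusters*. At each moment a cluster is either *active* or *inactive*, and an inactive cluster stays inactive until it is merged. The variables $y_S$ of the active clusters $S$ start at zero and increase at unit rate. An edge $e$ between two different clusters is added to $Y$ as soon as $\sum_{S:e\in\delta(S)}y_S=w_e$. The growth ends when no cluster is active.

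A set is *dead* if it was an inactive cluster at some time. As long as there is a dead set $S$ such that $\delta(S)$ contains exactly one edge of the current forest, we delete this edge. Let $Z$ be the forest that remains after this *pruning*. Then, for every edge set $X$,
$$w(Z)\le2\sum_Sy_S\qquad\text{and}\qquad\sum_{S:\,X\cap\delta(S)\ne\emptyset}y_S\le w(X).\tag{2}$$

The second inequality holds because no edge is overpaid. For the first, note that $w(Z)=\sum_Sy_S\,|Z\cap\delta(S)|$. At any time, the edges of $Z$ between different clusters form a forest on the clusters, and no inactive cluster has degree one in it. Hence the active clusters have average degree at most two.

The first auxiliary result is the 2-approximation of [18]. We give a proof that covers all groups.

**Lemma 5.** *One can compute in polynomial time a solution $F_0$ that is a forest in $G^*$ and satisfies $w(F_0)\le2\,\mathrm{OPT}$.*

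*Proof.* Run the method on $G^*$, where a cluster $S$ is active if and only if $\delta(S)$ is inconsistent. An active cluster has a nonempty cut, so the growth ends after fewer than $|V^*|$ merges. By Lemma 1, the forest $Y$ is then a solution.

Suppose that the pruning deletes $e$ from the current solution $Y'$ because of a dead set $S$. The cut $\delta(S)$ is consistent and is a disjoint union of cycles of $G$. So $e$ lies on a cycle of label 1 whose other edges avoid $Y'$. An assignment that satisfies $E\setminus Y'$ therefore satisfies $e$ as well. Thus $F_0=Z$ is a solution.

Every solution meets $\delta(S)$ whenever $y_S>0$. The bound now follows from (2), with $X$ an optimal solution. □

From now on we fix this forest $F_0$ and assume that $I$ is normalized with respect to it. We may assume that $F_0\ne\emptyset$, since otherwise $H=\emptyset$ proves Theorem 3. The second auxiliary result is the prize-collecting clustering of Bateni, Hajiaghayi and Marx [4]. We repeat their argument in our notation.

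**Lemma 6 (cf. [4]).** *Given $\eta>0$, one can compute in polynomial time vertex-disjoint trees $T_1,\dots,T_k$ in $G^*$ such that the sets $A_i=F_0\cap T_i$ partition $F_0$ and the following hold.*

*(a) $\sum_iw(T_i)\le(1+2/\eta)\,w(F_0)$.*

*(b) For every $X\subseteq E$ there is a set $Q\subseteq F_0$ with $w(Q)\le\eta\,w(X)$ such that every component $K$ of $F_0\cup X$ has an index $i(K)$ with $(F_0\cap K)\setminus Q\subseteq A_{i(K)}$.*

*Proof.* In $G^*$, contract every component $C$ of $F_0$ to a vertex with budget $w(C)/\eta$. All other vertices have budget zero. Run the primal-dual method on this graph. A cluster is active as long as one of its vertices has budget left, and its growth is paid for by such a vertex. Let $y_{S,v}$ be the part of $y_S$ paid for by $v$. In the end all budgets are spent. Let the $T_i$ be the nonempty components of the forest $F_0\cup Z$. Then (a) follows from (2).

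For (b), call a vertex $v$ *exhausted* if $X$ meets $\delta(S)$ for every $S$ with $y_{S,v}>0$. Let $Q$ be the union of the components of $F_0$ that correspond to exhausted vertices. By (2), the budgets of these vertices sum to at most $w(X)$. Hence $w(Q)\le\eta\,w(X)$.

It remains to show that two non-exhausted vertices $u,v$ that are connected by $X$ in the contracted graph are also connected by $Z$. There are clusters $S_u,S_v$ with $y_{S_u,u}>0$ and $y_{S_v,v}>0$ whose cuts avoid $X$. Both clusters contain $u$ and $v$, so $Y$ contains a path from $u$ to $v$.

Suppose that the pruning deletes an edge of this path, and consider the first such deletion. The responsible dead set $S$ has exactly one edge of the path in its cut. So it contains exactly one of the two vertices, say $u$. As the clusters form a laminar family, we get $S\subsetneq S_u$. But then the budget of $u$ was spent before $S_u$ was formed, which contradicts $y_{S_u,u}>0$. □

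The third auxiliary result handles a single tree. It rests on the following theorem.

**Theorem 4 ([19, Theorem 1.7]).** *Let $\theta>0$, and let $B$ be a connected plane graph with positive edge weights that has a face bounded by a simple cycle $P$. In time $\mathrm{poly}(1/\theta)\,|B|\log|B|$ one can compute a subgraph $H_B\supseteq P$ with $w(H_B)\le\mathrm{poly}(1/\theta)\,w(P)$ and the following property. For any set of pairs of vertices of $P$ and any forest in $B$ that connects these pairs, $H_B$ contains a forest that connects them and is heavier by at most $\theta\,w(P)$.*

Loops and parallel edges cause no difficulty here, since we can subdivide all edges beforehand.

**Lemma 7.** *Let $T$ be a nonempty tree in $G^*$, let $A\subseteq F_0\cap T$, and let $\theta\in(0,1)$. In time $\mathrm{poly}(n,1/\theta)$ one can compute a set $H_T\supseteq T$ with $w(H_T)\le\mathrm{poly}(1/\theta)\,w(T)$ and the following property. For every solution $F$ of $I[A]$, there is a solution $F'\subseteq H_T$ of $I[A]$ with $w(F')\le w(F)+2\theta\,w(T)$.*

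*Proof.* Since $T$ is a tree in $G^*$, the graph $G-T$ is connected, and all edges of $T$ are drawn in one of its faces. Place a new vertex $z$ in this face. For every edge $e=uv$ of $T$, add two edges $zu$ and $zv$ of weight $w_e$ to $G-T$, and call them the *halves* of $e$. Let $G^+$ be the resulting plane graph, $B$ its dual, and $P$ the set of all halves.

Since $G^+-z$ is connected, $P$ is a bond of $G^+$. It is therefore a simple cycle of $B$, and it bounds the face corresponding to $z$. We have $w(P)=2w(T)$. Apply Theorem 4 and put $H_T=T\cup(H_B\setminus P)$.

Now let $F$ be a solution of $I[A]$, and let $x$ satisfy all equations of $I[A]$ outside $F$. Put $F_1=F\setminus T$. All labels outside $T$ equal 1, so $x$ is constant on every connected component of $G-T-F_1$. View $F_1$ as an edge set of $B$. By Theorem 4, there is a set $F_2\subseteq H_B$ that connects every two vertices of $P$ that are connected by $F_1$, and that satisfies
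$$w(F_2)\le w(F_1)+2\theta\,w(T).$$

*Claim.* If $h=zu$ and $h'=zv$ are distinct halves outside $F_2$, and $u,v$ are connected in $G-T-F_2$, then $x_u=x_v$.

To see this, note that $h$, $h'$ and a path from $u$ to $v$ in $G-T-F_2$ form a cycle $C$ of $G^+$. This cycle is disjoint from $F_2\cup(P\setminus\{h,h'\})$. Suppose that $x_u\ne x_v$, and let $U$ be the vertex set of the connected component of $G-T-F_1$ that contains $u$. Then $v\notin U$. So the cut of $U$ in $G^+$ contains $h$ and is a subset of $F_1\cup(P\setminus\{h'\})$.

This cut is a disjoint union of cycles of $B$. Hence the two ends of $h$ in $B$ are joined by a path in $F_1\cup(P\setminus\{h,h'\})$. Every maximal subpath in $F_1$ joins two vertices of $P$, and so it can be replaced by a path in $F_2$. We obtain a walk in $B$ between the ends of $h$ that avoids $C$. This is impossible, because $C$ is a bond of $B$ containing $h$. The claim follows.

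We define a new assignment $x'$ that is constant on each connected component $W$ of $G-T-F_2$. If there is a half $zu\notin F_2$ with $u\in W$, its value on $W$ is $x_u$. Otherwise its value is 1. By the claim, this is well defined. Let
$$F'=(F_2\setminus P)\cup\{e\in T:\ e\in F\text{ or a half of }e\text{ belongs to }F_2\}.$$

An edge outside $T\cup F'$ has label 1 and both ends in the same set $W$, so $x'$ satisfies it. For an edge of $T\setminus F'$, the assignments $x'$ and $x$ agree at both ends, and $x$ satisfies its equation. Thus $F'\subseteq H_T$ is a solution of $I[A]$. Finally,
$$w(F')\le w(F_2)+w(F\cap T)\le w(F)+2\theta\,w(T).\qquad\square$$

We can now put the pieces together. Property (b) of Lemma 6 is used twice, first to split an optimal solution among the trees and then to combine the modified parts.

*Proof of Theorem 3.* Put $\eta=\varepsilon/16$ and $\theta=\eta^2$. Compute the trees $T_i$ by Lemma 6 and the sets $H_{T_i}$ by Lemma 7, and let $H=\bigcup_iH_{T_i}$. Then $F_0\subseteq H$. By Lemmas 5 and 6,
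$$\sum_iw(T_i)\le(1+2/\eta)\cdot2\,\mathrm{OPT}\le6\,\mathrm{OPT}/\eta,\tag{3}$$
which implies (i).

For (ii), let $F^*$ be an optimal solution. Apply Lemma 6(b) with $X=F^*$ to obtain $Q$ and the indices $i(K)$ for the components $K$ of $L=F_0\cup F^*$. Define
$$F_i=(Q\cap A_i)\ \cup\bigcup_{K:\,i(K)=i}\bigl((F^*\cup Q)\cap K\bigr).$$

We claim that $F_i$ is a solution of $I[A_i]$. Since $A_i\cup F_i\subseteq L$, Lemma 2(b) allows us to check each component $K$ of $L$ separately.

- Let $i(K)=i$. By Lemma 2(b), the set $F^*\cap K$ is a solution of $I[F_0\cap K]$. The sets $F_0\cap K$ and $A_i\cap K$ differ only in edges of $Q\cap K$. By Lemma 2(a), the set $F_i\cap K$ is a solution of $I[A_i\cap K]$.
- Let $i(K)\ne i$. Then $A_i\cap K\subseteq Q$, so $F_i\cap K$ contains $A_i\cap K$. Again it is a solution of $I[A_i\cap K]$.

This proves the claim. Moreover,
$$\sum_iw(F_i)\le w(F^*)+2w(Q)\le(1+2\eta)\,\mathrm{OPT}.$$

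By Lemma 7, each instance $I[A_i]$ has a solution $F_i'\subseteq H$ with $w(F_i')\le w(F_i)+2\theta\,w(T_i)$. For $X'=\bigcup_iF_i'$, inequality (3) gives
$$w(X')\le(1+2\eta)\,\mathrm{OPT}+2\eta^2\cdot6\,\mathrm{OPT}/\eta=(1+14\eta)\,\mathrm{OPT}.$$

Apply Lemma 6(b) once more, now to $X'$, and call the resulting set $Q'$. Let $K$ be a component of $L'=F_0\cup X'$, and let $i$ be its index in this application. Since $A_i\cup F_i'\subseteq L'$, Lemma 2(b) shows that $F_i'\cap K$ is a solution of $I[A_i\cap K]$. The sets $A_i\cap K$ and $F_0\cap K$ differ only in edges of $Q'\cap K$. By Lemma 2(a), the set $(X'\cup Q')\cap K$ is therefore a solution of $I[F_0\cap K]$.

This holds for every component $K$ of $L'$, so by Lemma 2(b) the set $X'\cup Q'$ is a solution of $I$. It is contained in $H$, and its weight is at most
$$(1+\eta)(1+14\eta)\,\mathrm{OPT}\le(1+16\eta)\,\mathrm{OPT}=(1+\varepsilon)\,\mathrm{OPT}.\qquad\square$$

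*Proof of Theorem 2.* Consider Algorithm 1. After the normalization, all equations outside $H$ have the form $x_u=x_v$. Hence the solutions of the contracted instance are exactly the solutions of $I$ that are contained in $H$. The contracted instance is planar and has total weight $w(H)$, and its optimum is at most $(1+\varepsilon/2)\,\mathrm{OPT}$. Any loops in it are decided directly. By Theorem 1, the output has weight at most
$$(1+\varepsilon/2)\,\mathrm{OPT}+\gamma\,w(H)\le(1+\varepsilon)\,\mathrm{OPT}.$$
The running time follows because $1/\gamma$ is polynomial in $1/\varepsilon$. □

## 5 Approximation Schemes for MaxFs2$^=$

The tools of Section 3 also improve the factor 3 for planar MaxFs2$^=$. In contrast to the minimization problem, parallel edges now make a difference. Let $\mathrm{OPT}_{\max}$ denote the maximum weight of a consistent edge set.

**Theorem 5.** *Consider MaxFs2$^=$ on planar constraint graphs, and let $\varepsilon\in(0,1)$.*

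*(a) For every group, if there are no parallel edges, a consistent set of weight at least $(1-\varepsilon)\,\mathrm{OPT}_{\max}$ can be found in time $2^{2^{\mathrm{poly}(1/\varepsilon)}}n^{O(1)}$.*

*(b) For every group, with parallel edges allowed, such a set can be found in time $n^{2^{\mathrm{poly}(1/\varepsilon)}}$.*

*(c) With parallel edges allowed, there is no efficient approximation scheme unless FPT = W[1], even for unit weights and integer constants in binary.*

*Proof.* (a) As observed in [18], a simple planar graph is a union of three forests, and forests are consistent. Hence $w(E)\le3\,\mathrm{OPT}_{\max}$. Apply Theorem 1 with $\gamma=\varepsilon/3$.

(b) Merge equivalent equations on the same pair of variables and add their weights. Now every assignment satisfies at most one equation in each parallel class. Give each edge of the underlying simple graph the largest weight in its class. As in (a), these weights sum to at most $3\,\mathrm{OPT}_{\max}$. Apply Lemma 3 to this graph with $a=\lceil54/\varepsilon\rceil$, and discard the classes in $R$. The optimum decreases by at most $\varepsilon\,\mathrm{OPT}_{\max}$, and the remaining graph has an elimination forest of depth $d\le a^9$.

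We solve the remaining instance exactly. Take an optimal assignment. On each connected component of the subgraph of satisfied equations, multiply all values from the right by a common element so that one of them becomes 1. All satisfied equations stay satisfied. A graph with an elimination forest of depth $d$ has no path on $2^d$ vertices. So every value is now a product of fewer than $2^d$ labels and their inverses. There are at most $(2n+1)^{2^d}$ such products. The recursion from the proof of Lemma 4, run over these values, takes time $n^{O(d2^d)}$.

(c) In $k$-SUM we are given sets $L_1,\dots,L_k$ of integers and ask whether one can choose an element from each so that the sum is zero. This problem is W[1]-hard with parameter $k$ [1,7]. For $k\ge3$, introduce the equations $x_j-x_{j+1}=c$ for all $j$ and all $c\in L_j$, with indices modulo $k$. The constraint graph is a cycle with parallel edges, and hence planar. We have $\mathrm{OPT}_{\max}=k$ for a yes-instance and $\mathrm{OPT}_{\max}\le k-1$ otherwise. An efficient scheme with $\varepsilon=1/(2k)$ would distinguish these cases in time $f(k)$ times a polynomial in the input length. □

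## 6 Extension to Point-to-Point Connection

Let $D$ be a connected planar graph with nonnegative edge weights. Suppose that its vertices carry charges $q(v)$ in an abelian group, written additively, and that the total charge is zero. The balanced point-to-point connection problem asks for a cheapest edge set $F$ such that every connected component of $(V(D),F)$ has charge zero.

**Corollary 1.** *Balanced point-to-point connection in planar graphs can be approximated within a factor of $1+\varepsilon$ in time $2^{2^{\mathrm{poly}(1/\varepsilon)}}n^{O(1)}$, where $n$ is the size of the graph. In particular, there is an efficient approximation scheme for integer charges given in binary.*

*Proof.* Orient the edges of $D$. Using a spanning tree, choose a flow $c$ with net outflow $q(v)$ at every vertex $v$. Let $G$ be the dual of $D$, with every edge directed from the left to the right side of the corresponding arc of $D$ and labeled by its flow value. A cycle of $G$ is a bond $\delta(S)$ of $D$, and its label is $\pm q(S)$.

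If all connected components of $(V(D),F)$ have charge zero, then $q(S)=0$ for every bond $\delta(S)$ that avoids $F$. So $F$ is a solution of the instance $G$. Conversely, let $F$ be a solution of $G$, and let $S$ be the vertex set of a connected component of $(V(D),F)$. Each connected component $S'$ of $D-S$ defines a bond $\delta(S')\subseteq\delta(S)$ that avoids $F$, so $q(S')=0$. As the total charge is zero, we get $q(S)=0$. The two problems thus have the same solutions, and Theorem 2 applies. □

Planar Steiner Forest is the special case in which the two terminals of the $i$-th pair contribute the charges $2^i$ and $-2^i$. Corollary 1 therefore extends the existence of an efficient scheme [10] from prescribed pairs to arbitrary balanced charges.
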